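# DECIDING CONVERSE DUALITY FOR WOLFE AND MOND–WEIR DUALS OF CONVEX QUADRATIC VECTOR PROBLEMS IS ∀∃ℝ-COMPLETE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of the unified (Wolfe and Mond–Weir) dual of a vector optimization problem involving support functions. Take the Pareto cone, strongly convex quadratic objectives whose number is part of the input, and nonnegative weights in the dual. Deciding whether every weak maximum of the dual gives a weak minimum of the primal is then complete for ∀∃ℝ, the second level of the real polynomial hierarchy. Testing one dual point for weak maximality is ∀ℝ-complete, although the corresponding primal test is a linear program. The set of weak maxima that give no primal solution can be homeomorphic to any compact semialgebraic set. With strictly positive weights, the test of one point is polynomial for the Wolfe dual but remains ∀ℝ-complete for the Mond–Weir dual.

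## 1. Introduction

A vector optimization problem asks for the best compromises between several objectives, ordered by a cone. A dual problem bounds these compromises from below, and a converse duality theorem turns its solutions into primal solutions. Wolfe [22] gave a dual for differentiable convex programs, and Hanson [8] and Huard [9] proved converse theorems for it under nonsingularity assumptions. Mond and Weir [14] proposed a second dual. Weir [20], Egudo [5] and Weir and Mond [21] carried these models over to several objectives. The converse theorems in this line of work give sufficient conditions, typically a definite Hessian and independent gradients, and several have needed correction [10, 18]. Boţ, Grad and Wanka [2, 3] obtained converse duality for other vector duals, which contain additional variables. Hamel, Löhne and Rudloff [7] remark that classical vector duals have found little algorithmic use.

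Schechter [17] showed that a program containing a support function still has a differentiable dual. Suneja and Louhan [19] extended this to vector problems over cones, with one dual that contains both the Wolfe and the Mond–Weir model. Their stated motivation is that the differentiable dual is easier to solve, after which converse duality recovers the primal solution. However, their converse theorem assumes a negative definite Hessian of the Lagrangian, which convex data cannot have. So two questions remain open even for convex problems. Is the dual easier than the primal? For which problems do its solutions solve the primal?

We settle the complexity of both questions for strongly convex quadratic objectives and the Pareto cone, with the number of objectives part of the input. Call a weak maximum of the dual *spurious* if it does not give a weak minimum of the primal. For the dual of [19], whose weights are nonnegative, we prove the following.

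1. Deciding that there is no spurious weak maximum is ∀∃ℝ-complete (Theorem 4.5).
2. Deciding whether a given dual point is a weak maximum is ∀ℝ-complete (Theorem 4.5). The primal test is polynomial.
3. Every compact semialgebraic set is homeomorphic to the set of spurious weak maxima of some instance (Corollary 4.6).

All three hold for unconstrained problems whose only nondifferentiable term is $\max\{0,x_n\}$. They also hold for the classical Wolfe and Mond–Weir duals of smooth problems with one constraint.

Many authors require strictly positive weights. This repairs the Wolfe dual (Theorem 3.3), but recognizing solutions of the Mond–Weir dual stays ∀ℝ-complete (Theorem 5.1). To our knowledge these are the first completeness results for these duals.

The real polynomial hierarchy was studied by Bürgisser and Cucker [4], Jungeblut, Kleist and Miltzow [11], and Schaefer and Štefankovič [15], whose completeness theorem is our starting point. Repeated squaring and the approximate evaluation of monomials are standard devices (see [16]). Statement 3 is in the spirit of Mnëv's theorem [13].

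The new difficulty is convexity. Domination in the dual asks convex functions to be large, so it produces only reverse convex constraints, whereas reductions over the reals normally use curvature of both signs [12]. We obtain the missing curvature by making the boundary of the Pareto set contain a piece of a hyperboloid. One further variable then ensures that, apart from a prescribed simplex, every dual point either solves the primal or is dominated.

## 2. Notations and definitions

Let $K\subseteq\mathbb R^m$ and $Q\subseteq\mathbb R^l$ be closed convex pointed cones with nonempty interiors and dual cones $K^+$, $Q^+$. Fix $k\in\operatorname{int}K$ and $q\in Q$. A map $f$ is *$K$-convex* if $\lambda^Tf$ is convex for all $\lambda\in K^+$. For a nonempty compact convex set $C\subseteq\mathbb R^n$ put $s(x|C)=\max_{z\in C}x^Tz$. The Euclidean norm is $|\cdot|$.

For continuously differentiable $f,g$ and nonempty compact convex sets $C,D$, the problem of [19] is

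**(NVP)** $K$-Minimize $f(x)+s(x|C)k$ subject to $-g(x)-s(x|D)q\in Q$.

A feasible point is a *weak minimum* if no feasible point lowers the objective by an element of $\operatorname{int}K$. It is a *minimum* if the same holds with $K\setminus\{0\}$. For $\delta\in\{0,1\}$ the unified dual is

**(UD)** $K$-Maximize $V=f(u)+(u^Tz)k+\delta\,[\mu^Tg(u)+(u^Tw)\mu^Tq]\,k$

subject to
$$\nabla(\lambda^Tf)(u)+z+\nabla(\mu^Tg)(u)+(\mu^Tq)w=0,$$
$$(1-\delta)\,[\mu^Tg(u)+(u^Tw)\mu^Tq]\ge0,$$
$$z\in C,\quad w\in D,\quad \mu\in Q^+,\quad \lambda\in K^+,\quad \lambda^Tk=1 .$$

This is the Wolfe dual for $\delta=1$ and the Mond–Weir dual for $\delta=0$. For $\delta=0$ the normalization $\lambda^Tk=1$ is omitted in [19], but it can be achieved by scaling $(\lambda,\mu)$. If (NVP) has no constraints, we omit $g,\mu,w$, and the two duals coincide. We write (UD)$_>$ for the dual in which $\lambda\in\operatorname{int}K^+$ is required.

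**Definition 2.1.** A dual feasible point with value $V'$ *dominates* one with value $V$ if $V'-V\in\operatorname{int}K$. An undominated feasible point is a *weak maximum*. It is a *maximum* if no feasible point has $V'-V\in K\setminus\{0\}$.

**Definition 2.2.** A weak maximum $(u,z,w,\lambda,\mu)$ is *spurious* if $u$ is not a weak minimum of (NVP). *Converse duality holds* if there is no spurious weak maximum.

**Definition 2.3.** A *quadratic instance* has $K=\mathbb R^m_+$, $Q=\mathbb R^l_+$, $k=(1,\dots,1)^T$ and $D=\{0\}$. The set $C$ is a box, possibly degenerate. The $f_i$ are strongly convex quadratics and the $g_j$ are convex quadratics. A point at which all $g_j$ are negative is supplied. All data are rational and written in binary.

The classes ∃ℝ, ∀ℝ and ∀∃ℝ consist of the problems that reduce in polynomial time to the truth of first-order sentences over the ordered field $\mathbb R$ with the indicated blocks of quantifiers. They contain NP, coNP and $\Pi_2^p$ respectively.

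**Theorem 2.4** [15]. *There is a constant $d$ for which the following problem is ∀∃ℝ-complete: given an integer polynomial $P$ of degree at most $d$, decide whether*
$$\forall a\in[0,1]^r\ \ \exists b\in[0,1]^{r'}:\quad P(a,b)=0. \tag{2.1}$$
*For $r=0$ the problem is ∃ℝ-complete.*

Let $\Delta=\{a\in\mathbb R^r_+:\sum a_i\le1\}$, which is a single point if $r=0$.

**Definition 2.5.** A *strict system* is a finite list of integer polynomials $P_i(a,b)$. Its *solvability set* is
$$U=\{a\in\Delta:\ \text{some } b\in[0,1]^{r'} \text{ satisfies } P_i(a,b)>0\text{ for all } i\}.$$

**Lemma 2.6.** *From (2.1) one can compute in polynomial time a strict system of bounded degree, with the same $r$, such that $U=\Delta$ if and only if (2.1) is true.*

*Proof.* Let $\varepsilon^*=\max_a\min_bP(a,b)^2$, taken over the two cubes. The ray $[\varepsilon^*,\infty)$ is defined by a formula with two blocks of quantifiers. By quantifier elimination [1, Chapter 14], $\varepsilon^*$ is a root of a nonzero integer polynomial whose coefficients have bit size at most exponential in a polynomial of the input length. Cauchy's bound therefore gives a computable, polynomially bounded $T$ such that either $\varepsilon^*=0$ or $\varepsilon^*>2^{-2^T}$.

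With new existential variables $e_0,\dots,e_T\in[0,1]$, consider
$$1-2e_0>0,\qquad e_{i-1}^2-e_i>0\quad(1\le i\le T),\qquad e_T-P(a,b)^2>0 .$$
This system is solvable at $a$ exactly when $\min_bP(a,b)^2<2^{-2^T}$. So it is solvable at every $a\in[0,1]^r$ exactly when (2.1) is true.

Write it as $\tilde P_i(a,\tilde b)>0$. With further existential variables $b'_0,\dots,b'_r\in[0,1]$, use the system
$$b_0'\,\tilde P_i(ra,\tilde b)+\sum_{j=1}^r b'_j\,(ra_j-1)>0\quad\text{for all } i.$$
It is solvable at $a\in\Delta$ if some $ra_j>1$. Otherwise it is solvable exactly when the former system is solvable at $ra$. Since $r\Delta\supseteq[0,1]^r$, the lemma follows. □

## 3. Optimality conditions

In this section $f$ is $K$-convex and $g$ is $Q$-convex. The set
$$\Pi=\{(z,\mu,(\mu^Tq)w): z\in C,\ \mu\in Q^+,\ w\in D\}$$
is convex, because $\mu^Tq\ge0$. For $\pi=(z,\mu,v)$ put $\ell(x,\pi)=x^Tz+\mu^Tg(x)+x^Tv$. This expression is linear in $\pi$. We first record the scalar form of weak duality [19, Theorem 4.3].

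**Lemma 3.1.** *If $x$ is feasible for (NVP) and a dual feasible point has weight $\lambda$ and value $V$, then $\lambda^TV\le\lambda^Tf(x)+s(x|C)$.*

*Proof.* The convex function $\lambda^Tf+\ell(\cdot,\pi)$ is stationary at $u$. Hence
$$\lambda^TV\le\lambda^Tf(u)+\ell(u,\pi)\le\lambda^Tf(x)+\ell(x,\pi)\le\lambda^Tf(x)+s(x|C).\qquad\square$$

**Lemma 3.2.** *For quadratic instances one can decide in polynomial time whether a rational point $x$ is a weak minimum.*

*Proof.* By the Kuhn–Tucker conditions [19, Theorems 3.5 and 3.6], a feasible $x$ is a weak minimum exactly when the system
$$\nabla(\lambda^Tf+\mu^Tg)(x)+z=0,\quad \mu^Tg(x)=0,\quad \lambda,\mu\ge0,\quad \lambda^Tk=1,\quad z\in\partial s(x|C)$$
is solvable. It is linear in $(\lambda,\mu,z)$, since $\partial s(x|C)$ is a face of the box $C$. □

The next theorem is a variant of Huard's argument [9]. It identifies the tractable case and needs no independence of gradients.

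**Theorem 3.3.** *Let $\delta=1$ and let $f,g$ be twice continuously differentiable. Let $(\hat u,\hat z,\hat w,\hat\lambda,\hat\mu)$ be feasible for (UD)$_>$, and suppose $H=\nabla^2(\hat\lambda^Tf+\hat\mu^Tg)(\hat u)$ is positive definite. The following are equivalent:*

*(a) the point is a weak maximum of (UD)$_>$;*

*(b) it is a maximum of (UD)$_>$;*

*(c) $\hat u$ is feasible for (NVP) and the dual value is $f(\hat u)+s(\hat u|C)k$.*

*In that case $\hat u$ is a minimum of (NVP).*

*Proof.* By Lemma 3.1, (c) implies (b) and the last assertion. Clearly (b) implies (a).

Assume (a). Let $\hat\pi\in\Pi$ correspond to the given point, fix $\pi\in\Pi$, and put
$$G=\nabla f(\hat u)+k\,\nabla_x\ell(\hat u,\hat\pi)^T,\qquad b=\nabla_x\ell(\hat u,\pi-\hat\pi).$$
Dual feasibility gives $\hat\lambda^TG=0$. Choose $\dot\lambda$ minimizing $(G^T\dot\lambda+b)^TH^{-1}(G^T\dot\lambda+b)$ subject to $\dot\lambda^Tk=0$.

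For small $t\ge0$, the implicit function theorem gives dual feasible points with weight $\hat\lambda+t\dot\lambda$, multipliers $\hat\pi+t(\pi-\hat\pi)$ and first component $u_t$. Here $u_0=\hat u$, and the derivative at $t=0$ is $\dot u=-H^{-1}(G^T\dot\lambda+b)$. By the choice of $\dot\lambda$, the vector $G\dot u$ is a multiple of $k$. Since $\hat\lambda^TG=0$, it is zero. The dual value therefore has derivative $\ell(\hat u,\pi-\hat\pi)k$ at $t=0$, and (a) forces $\ell(\hat u,\pi)\le\ell(\hat u,\hat\pi)$.

Taking the supremum over $\pi\in\Pi$ gives
$$\ell(\hat u,\hat\pi)=s(\hat u|C)+\sup_{\mu\in Q^+}\mu^T[g(\hat u)+s(\hat u|D)q].$$
The last supremum is finite, so it is zero and $\hat u$ is feasible. This is (c). □

The following example shows that zero weights cannot be admitted. It also shows that [19, Theorem 4.9] becomes false if "negative definite" is replaced by "positive definite".

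**Example 3.4.** Let $\delta=1$, $K=\mathbb R^2_+$, $k=(1,1)^T$, $Q=\mathbb R_+$, $q=1$, $C=D=\{0\}$ and
$$f(x,\sigma)=\big(x^2+\sigma^2,\ (x-1)^2+3\sigma^2\big)^T,\qquad g(\sigma)=(\sigma-4)^2-18 .$$
With $\gamma=\lambda_1+3\lambda_2$, dual feasibility means $x=\lambda_2$, $0\le\sigma<4$ and $\mu=\gamma\sigma/(4-\sigma)$. On this interval $g<0$. So for all $\gamma\ge1$ and $\gamma'\le3$,
$$\gamma'\sigma^2+\frac{\gamma\sigma}{4-\sigma}\,g(\sigma)\ \le\ 3\sigma^2+\frac{\sigma g(\sigma)}{4-\sigma}\ =\ -\frac{2\sigma(\sigma-1)^2}{4-\sigma}. \tag{3.1}$$
Hence $V_2\le1$ on the dual feasible set. Equality holds at $u=(0,1)$, $\lambda=(1,0)$, $\mu=1/3$, so this point is a weak maximum.

There the Hessian is positive definite, the gradients $(0,2)$ and $(-2,6)$ are independent, and $\mu q>0$. Yet the feasible point $(0,0)$ improves both objectives, so the weak maximum is spurious.

## 4. Unified duality

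Fix a strict system with solvability set $U$. We first express membership in $U$ as domination on a sphere.

**Lemma 4.1.** *One can construct an integer $N\ge4$, an injective rational affine map $\xi:\Delta\to\mathbb R^N$ with $2\le|\xi|^2\le3$, and rational quadratic forms $\psi_1,\dots,\psi_L$ with $|\psi_j(v)|\le|v|^2$, such that for $a\in\Delta$,*
$$a\in U\iff \text{some } v \text{ with } |v|=|\xi(a)| \text{ has } \psi_j(v)>\psi_j(\xi(a))\text{ for all } j .$$
*For systems of bounded degree the construction takes polynomial time.*

*Proof.* Let $d\ge1$ bound the degrees. Introduce a variable $e$, and a variable $Y_M$ for each nonconstant monomial $M$ of degree at most $d$ in $(a,b)$. Let $\bar P_i(Y)$ result from $P_i$ by replacing each such $M$ by $Y_M$. Let $\Gamma$ be $12\cdot2^d$ times the largest sum of the absolute values of the coefficients of a $P_i$. Consider
$$0<e<1,\qquad -e<Y_X<1+e,\qquad |Y_{MX}-Y_MY_X|<e,\qquad \bar P_i(Y)>\Gamma e, \tag{4.1}$$
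where $X$ runs over the coordinates of $(a,b)$ and $1\le\deg M<d$. Write (4.1) as a list of inequalities $S_j(Y,e)>0$ of degree at most two.

Use coordinates $v=(h,\alpha,\zeta,\omega,\eta,\nu)$, where $\alpha\in\mathbb R^r$, $\omega$ is indexed like $Y$, and the others are scalars. Put $\xi(a)=(1,a,0,0,0,1)$. The forms $\psi_j$ are
$$\zeta\eta\pm h^2,\qquad \zeta\eta\pm h\alpha_i,\qquad \zeta\eta\pm(h\omega_{a_i}-\zeta\alpha_i),\qquad \zeta^2S_j(\omega/\zeta,\eta/\zeta),$$
each divided by a sufficiently large positive integer. The inequalities $\psi_j(v)>\psi_j(\xi(a))$ say that
$$|h^2-1|<\zeta\eta,\qquad |h\alpha_i-a_i|<\zeta\eta,\qquad |h\omega_{a_i}-\zeta\alpha_i|<\zeta\eta, \tag{4.2}$$
and that $(Y,e)=(\omega/\zeta,\eta/\zeta)$ satisfies (4.1). Note that (4.2) forces $\zeta\ne0$.

Let $a\in U$, with witness $b$. Take $Y_M=M(a,b)$ and $e>0$ small, so that (4.1) holds. For small $\zeta>0$ choose $\nu$ so that $v=(1,a,\zeta,\zeta Y,\zeta e,\nu)$ has the norm of $\xi(a)$. Then (4.2) holds as well.

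Conversely, let $v$ satisfy the inequalities and $|v|^2\le3$. Then $\zeta\eta=\zeta^2e\le3e$, $|h\zeta|\le3/2$ and $|Y_X|\le2$. Multiplying the third inequality of (4.2) by $|h/\zeta|$ gives $|h^2Y_{a_i}-h\alpha_i|\le\frac32e$. Therefore
$$|Y_{a_i}-a_i|\le|Y_{a_i}|\,|1-h^2|+|h^2Y_{a_i}-h\alpha_i|+|h\alpha_i-a_i|\le11e .$$
Let $b_i$ be the point of $[0,1]$ nearest to $Y_{b_i}$, so that $|Y_{b_i}-b_i|\le e$.

The errors $E_M=|Y_M-M(a,b)|$ satisfy $E_X\le11e$ and $E_{MX}\le12e+2E_M$. By induction, $E_M\le12\cdot2^de$. Hence $P_i(a,b)\ge\bar P_i(Y)-\Gamma e>0$, and $a\in U$. □

Next we build a Pareto set with a curved boundary. For $y=(v,t)\in\mathbb R^N\times\mathbb R$ and $|p|\le\frac12$, let
$$\chi_p(v,t)=|v|^2+t^2-2t\,p^Tv-2t .$$
This function is strongly convex in $y$ and affine in $p$. Its minimizer is
$$y_p=\frac{(p,1)}{1-|p|^2},$$
which lies on the hyperboloid $|v|^2=t^2-t$. Put
$$\tau(\varrho)=\tfrac12\big(1+\sqrt{1+4\varrho}\,\big),\qquad R=\{(v,t):|v|\le1,\ \tau(|v|^2)\le t\le2\}.$$
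Then $y_p$ satisfies $t=\tau(|v|^2)$.

**Lemma 4.2.** *Consider a convex combination of functions $\chi_p$ with $|p|\le\frac12$ and of functions*
$$v^TB_iv+b_i(t-T_i)^2,\qquad B_i \text{ positive definite},\quad b_i>0,\quad \tfrac32\le T_i\le2. \tag{4.3}$$
*Its minimizer $(v,t)$ lies in $R$. If some function (4.3) has positive weight, then $t>\tau(|v|^2)$.*

*Proof.* Let the functions $\chi_p$ have total weight $\beta$ and mean parameter $p$, with $p=0$ if $\beta=0$. Let the others have weights $\lambda_i$, and put $B=\sum\lambda_iB_i$.

Stationarity in $v$ gives $v=tMp$, where $M=\beta(\beta I+B)^{-1}$ is symmetric with eigenvalues in $[0,1]$. Thus $\kappa=p^TMp$ lies in $[0,\frac14]$, and $|v|^2\le\kappa t^2$. Stationarity in $t$ gives
$$\beta\big((1-\kappa)t-1\big)+\sum\lambda_ib_i(t-T_i)=0 .$$
So $t$ is a convex combination of $1/(1-\kappa)\in[1,\frac43]$ and the $T_i$. Hence $1/(1-\kappa)\le t\le2$, and the first inequality is strict if some $\lambda_i>0$. It follows that $|v|^2\le1$ and $|v|^2\le t^2-t$, the latter strictly if some $\lambda_i>0$. □

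Let $p(a)=\xi(a)/(4N)$. We define three groups of functions $\phi_i$ of $y$.

- The group $I_0$ consists of $\chi_{p(a)}$ for the $r+1$ vertices $a$ of $\Delta$.
- The group $I_1$ consists of $\chi_p$ for the $2N$ vectors $p$ that are $\pm\frac12$ times a coordinate vector.
- The group $J=\{0,\dots,L\}$ consists of
$$\phi_0=\tfrac14|v|^2+(t-2)^2,\qquad \phi_j=\phi_0+3|v|^2+\psi_j(v)\quad(1\le j\le L).$$

All Hessians have their eigenvalues in $[\frac12,\frac{17}2]$. For a probability vector $\lambda$, let $y(\lambda)$ be the minimizer of $\lambda^T\phi$. It lies in $R$ by Lemma 4.2.

Weights supported on $I_0$ are the barycentric coordinates of a point $a\in\Delta$, and for them $y(\lambda)=y_{p(a)}$. If $|p'|\le|p(a)|$, then $|p'|\le\frac14$ and $\|p'\|_1\le\frac12$. So $y_{p'}=y(\lambda)$ for some $\lambda$ supported on $I_1$.

We shall also use the estimate
$$|\chi_p(y_{p'})-\chi_p(y_{p''})|<1\qquad\text{for } |p|\le\tfrac12,\quad |p'|,|p''|\le\tfrac14. \tag{4.4}$$
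Indeed, $\chi_p+1=|v|^2+(t-1)^2-2t\,p^Tv$. At the points in question $|v|\le\frac4{15}$ and $1\le t\le\frac{16}{15}$. The first two terms together lie in $[0,\frac{17}{225}]$, and the last has modulus at most $\frac{64}{225}$.

**Lemma 4.3.** *For $a\in\Delta$ the following are equivalent:*

*(a) $a\in U$;*

*(b) some $p'$ with $|p'|\le|p(a)|$ has $\phi_j(y_{p'})>\phi_j(y_{p(a)})$ for all $j\in J$;*

*(c) some $y\in R$ has $\phi_j(y)>\phi_j(y_{p(a)})$ for all $j\in J$.*

*Proof.* Put $\Phi(\varrho)=\varrho/4+(\tau(\varrho)-2)^2$. On $R$ we have $\phi_0(v,t)\le\Phi(|v|^2)$, with equality on the hyperboloid. For $0\le\varrho\le1$ we have $1\le\tau\le\frac53$, and hence
$$\Phi'(\varrho)=\frac14-\frac{2(2-\tau)}{2\tau-1}\in(-2,0). \tag{4.5}$$

Assume (a). By Lemma 4.1 and homogeneity, there is $p''$ with $|p''|=|p(a)|$ and $\psi_j(p'')>\psi_j(p(a))$ for all $j\ge1$. Passing from $y_{p(a)}$ to $y_{p''}$ keeps $\phi_0$ fixed and strictly increases the other $\phi_j$. Now take $p'=(1-\epsilon)p''$ with $\epsilon>0$ small. This strictly increases $\phi_0$, by (4.5), and preserves the other inequalities. So (b) holds.

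Since $y_{p'}\in R$, (b) implies (c).

Assume (c). Write $y=(\sqrt{\varrho}\,e,\,t)$ and $y_{p(a)}=(\sqrt{\varrho^*}\,e^*,\,t^*)$ with unit vectors $e,e^*$. The inequality for $j=0$ gives $\Phi(\varrho)>\Phi(\varrho^*)$, so $\varrho<\varrho^*$. For $j\ge1$ the function $\Phi(\varrho)+\varrho\,(3+\psi_j(e))$ increases with $\varrho$, by (4.5). Therefore
$$\Phi(\varrho^*)+\varrho^*(3+\psi_j(e))\ \ge\ \phi_j(y)\ >\ \Phi(\varrho^*)+\varrho^*(3+\psi_j(e^*)).$$
Thus $\psi_j(e)>\psi_j(e^*)$ for all $j\ge1$. Since $e^*=\xi(a)/|\xi(a)|$, Lemma 4.1 gives (a). □

We now state the main construction, for each of the following classes of quadratic instances:

(i) no constraints, $C=\{0\}^{n-1}\times[0,1]$, and either value of $\delta$;

(ii) $\delta=0$, $C=\{0\}$, and one linear constraint;

(iii) $\delta=1$, $C=\{0\}$, and one convex quadratic constraint.

**Theorem 4.4.** *For every strict system and each of the classes (i)–(iii) there are an instance of that class and an injective continuous map $d$ from $\Delta$ into the feasible set of (UD), given by rational functions over $\mathbb Q$, such that:*

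*(a) $d(a)$ is a weak maximum if and only if $a\notin U$;*

*(b) the set of spurious weak maxima is exactly $d(\Delta\setminus U)$.*

*The Hessians of all objectives have their eigenvalues in $[\frac12,\frac{17}2]$. For systems of bounded degree the construction takes polynomial time.*

*Proof.* We add one real variable $\sigma$, so that $x=(y,\sigma)$. Each objective $f_i$ will be $\phi_i(y)$ plus a function of $\sigma$, and the constraint and the support function will involve only $\sigma$. Every dual feasible point then has $u=(y(\lambda),\sigma)$, and its value has the form
$$V=\phi(y(\lambda))+\theta .$$
We arrange that each dual feasible point is of one of three kinds.

- *Optimal:* $\theta=0$ and $u$ is a weak minimum. There is such a point for every $\lambda$.
- *Low:* all components of $\theta$ are negative.
- *Exceptional:* $\lambda$ is supported on $I_0$, $\theta_j=0$ on $J$, $\theta_i\le-1$ on $I_0\cup I_1$, and $u$ is not a weak minimum. There is exactly one such point for every $\lambda$ supported on $I_0$.

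Below, $\gamma_\lambda=\sum\lambda_i\gamma_i$ and $c_\lambda=\sum\lambda_ic_i$. Triples of numbers refer to the groups $I_0,I_1,J$ in this order.

**Case (i).** Let $\gamma_i=1,2,4$ and
$$f_i=\phi_i(y)+\tfrac{\gamma_i}2(\sigma-1)^2-\sigma,\qquad s(x|C)=\max\{0,\sigma\}.$$
Put $\omega=1-z_n\in[0,1]$. Dual feasibility gives $\sigma=1+\omega/\gamma_\lambda$, and so
$$\theta_i=\omega\Big[\omega\Big(\frac{\gamma_i}{2\gamma_\lambda^2}-\frac1{\gamma_\lambda}\Big)-1\Big].$$
If $\omega=0$, then $\theta=0$ and $u$ minimizes $\lambda^Tf+s(\cdot|C)$, so the point is optimal.

In general $\gamma_i/(2\gamma_\lambda^2)-1/\gamma_\lambda\le2/\gamma_\lambda^2-1/\gamma_\lambda\le1$, and the last inequality is strict unless $\gamma_\lambda=1$. So a point with $\omega>0$ is low unless $\omega=1$ and $\lambda$ is supported on $I_0$. In that case $\theta_i=-\frac32,-1,0$ and $\sigma=2$. Changing $\sigma$ to $1$ improves every primal objective, so the point is exceptional.

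**Case (ii).** Let $c_i=0,\frac12,1$ and
$$f_i=\phi_i(y)+(\sigma-2)(\sigma+2-2c_i),\qquad g=2-\sigma .$$
Dual feasibility means $\mu=2(\sigma-c_\lambda)$ and $c_\lambda\le\sigma\le2$. We have $\theta_i=(\sigma-2)(\sigma+2-2c_i)$.

The point is optimal for $\sigma=2$ and low for $0<\sigma<2$. The value $\sigma=0$ occurs exactly when $\lambda$ is supported on $I_0$ and $\mu=0$. Then $\theta_i=-4,-2,0$ and $u$ is infeasible, so the point is exceptional.

**Case (iii).** Let $\gamma_i=1,2,3$ and
$$f_i=\phi_i(y)+\gamma_i\sigma^2,\qquad g=(\sigma-4)^2-18 .$$
Dual feasibility means $0\le\sigma<4$ and $\mu=\gamma_\lambda\sigma/(4-\sigma)$. Then $\theta_i$ is the left side of (3.1) with $\gamma=\gamma_\lambda$ and $\gamma'=\gamma_i$.

The point is optimal for $\sigma=0$. For $\sigma>0$ the inequality in (3.1) is strict if $\gamma_\lambda>1$. So the point is low unless $\sigma=1$ and $\lambda$ is supported on $I_0$. In that case $\theta_i=-2,-1,0$. Changing $\sigma$ to $0$ improves every objective and keeps feasibility, so the point is exceptional.

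**Conclusion.** In each case let $d(a)$ be the exceptional point whose weights are the barycentric coordinates of $a$. This map is injective, continuous and rational. Optimal points are not spurious, and each low point is dominated by the optimal point with the same $\lambda$. Hence (b) follows from (a).

Let $a\in U$, and take $p'$ from Lemma 4.3(b). There is an optimal dual point with value $\phi(y_{p'})$. It exceeds the value of $d(a)$ on $J$ by the choice of $p'$, and on $I_0\cup I_1$ by (4.4). So $d(a)$ is dominated.

Conversely, suppose a point with weight $\lambda$ dominates $d(a)$. Since $\theta\le0$ for all three kinds, $\phi_j(y(\lambda))>\phi_j(y_{p(a)})$ for all $j\in J$. As $y(\lambda)\in R$, Lemma 4.3 gives $a\in U$. □

**Theorem 4.5 (Converse Duality).** *For quadratic instances and each $\delta\in\{0,1\}$:*

*(a) deciding whether converse duality holds for (UD) is ∀∃ℝ-complete;*

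*(b) deciding whether a given rational dual feasible point is a weak maximum of (UD) is ∀ℝ-complete.*

*Both statements remain true within each of the classes (i)–(iii), even if all eigenvalues of the objective Hessians lie in $[\frac12,\frac{17}2]$.*

*Proof.* Weak maximality is a universal statement about dual points. Converse duality says that for every dual feasible point $(u,\dots)$ and every $x$, one of two alternatives holds:

- there exists a dual feasible point dominating it;
- $u$ is primal feasible, and $x$ is not a feasible point improving all objectives at $u$.

The support function of a box is a sum of maxima of two linear terms, which auxiliary variables express. This proves membership in ∀ℝ and ∀∃ℝ respectively.

For hardness, apply Lemma 2.6 and Theorem 4.4 to the sentence (2.1). Converse duality holds exactly when $U=\Delta$, that is, when (2.1) is true. For $r=0$, the single rational point $d(\Delta)$ is a weak maximum exactly when (2.1) is false. Theorem 2.4 completes the proof. □

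**Corollary 4.6.** *In each of the classes (i)–(iii), every compact semialgebraic set is homeomorphic to the set of spurious weak maxima of some instance.*

*Proof.* By triangulation [1, Chapter 5], the set is homeomorphic to a union $Z$ of faces of some simplex $\Delta$. Put $a_0=1-\sum_{i\ge1}a_i$ and $P(a)=\sum_F\prod_{i\in F}a_i$, where $F$ runs over the vertex sets of the nonempty faces not contained in $Z$. The strict system $P>0$ has $\Delta\setminus U=Z$. The map $d$ of Theorem 4.4 is continuous and injective on the compact set $Z$, so it is a homeomorphism onto its image. □

**Remark 4.7.** The existence of multipliers, definiteness, copositivity and rank conditions can all be written as existential or universal sentences of polynomial size. By Theorem 4.5, no criterion on the data that can be written in polynomial time as an existential sentence characterizes converse duality, unless ∀∃ℝ = ∃ℝ. The same holds for universal sentences, unless ∀∃ℝ = ∀ℝ. The problem is also $\Pi_2^p$-hard, so it lies in neither NP nor coNP unless the polynomial hierarchy collapses.

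## 5. Special cases

**1. Strictly positive weights.** For quadratic instances with $\delta=1$, Theorem 3.3 shows that (UD)$_>$ has no spurious weak maxima and that its weak maxima and maxima are recognized in polynomial time. The same restriction does not make the Mond–Weir dual tractable.

**Theorem 5.1.** *For quadratic instances of class (ii), deciding whether a given rational feasible point of (UD)$_>$ is a weak maximum is ∀ℝ-complete. The same holds for maxima.*

*Proof.* Membership is clear. Take a strict system from Lemma 2.6 with $r=0$, so that $\Delta=\{a\}$. Put $\Lambda_j=\phi_j(y_{p(a)})$ for $j\in J$; these numbers lie in $[0,2]$.

We use the groups $I_1$ and $J$ and one more function,
$$\phi_*(y)=\tfrac1{20}|y-\hat y|^2,\qquad \hat y=(0,\tfrac32),$$
which has the form (4.3). The minimizer of $\lambda^T\phi$ is again denoted by $y(\lambda)$. Put
$$c_i=-3\ \ (i\in I_1),\qquad c_*=1,\qquad c_j=2+\tfrac18\big(\Lambda_j-\tfrac14\big)\ \ (j\in J),$$
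$$f_i=\phi_i(y)+\theta_i(\sigma),\qquad\theta_i(\sigma)=\sigma(\sigma-2c_i),\qquad g=4-\sigma .$$
The dual feasible points have $u=(y(\lambda),\sigma)$ with $c_\lambda\le\sigma\le4$, and their value is $f(u)$. For $j\in J$ we have $\phi_j(\hat y)=\frac14$ and
$$\theta_j(4)=\tfrac14-\Lambda_j,\qquad \theta_j(\sigma)\le\theta_j(4)\quad\text{for }\tfrac12\le\sigma\le4. \tag{5.1}$$

Let $\bar c<3$ be the mean of the $c_j$, $j\in J$. Give $I_1$, $J$ and $\phi_*$ total weights proportional to $1$, $1$ and $3-\bar c$, distributed uniformly within each group. For these positive weights $y(\lambda)=\hat y$ and $c_\lambda=0$. So $\hat u=(\hat y,0)$, with $\mu=0$, is feasible for (UD)$_>$. We show that it is dominated if $a\in U$, and is a maximum otherwise. By Theorem 2.4 this proves both assertions.

Let $a\in U$, and take $p'$ from Lemma 4.3(b). Then $f(y_{p'},4)$ exceeds $f(\hat u)$ in every component. On $J$ this follows from (5.1). On $I_1$ it holds because $\theta_i(4)=40$, $\chi_p\ge-\frac43$ and $\chi_p(\hat y)=-\frac34$. For $\phi_*$ it holds because $\theta_*(4)=8$. By continuity of $y(\lambda)$, the point $y_{p'}$ is a limit of points $y(\lambda)$ with $\lambda>0$. So $\hat u$ is dominated in (UD)$_>$.

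Now let $u=(y,\sigma)\ne\hat u$ be dual feasible with $\lambda>0$ and $f(u)\ge f(\hat u)$ componentwise. We must show that $a\in U$.

Since $y$ minimizes $\lambda^T\phi$, we have $\sigma(\sigma-2c_\lambda)\ge0$. Together with $\sigma\ge c_\lambda$, this excludes $\sigma<0$.

Suppose $0\le\sigma\le\frac12$. Let $\bar\phi$ be the weighted mean of the $\phi_i$ with $i\ne*$. Stationarity makes $\nabla\bar\phi(y)$ a nonnegative multiple of $\hat y-y$. The Hessian of $\bar\phi$ is at least $\frac12I$, so
$$\tfrac14|y-\hat y|^2\le\bar\phi(\hat y)-\bar\phi(y)\le\max_i\theta_i(\sigma)\le\tfrac{13}2\sigma .$$
On the other hand, $f_*(u)\ge f_*(\hat u)$ gives $\frac1{20}|y-\hat y|^2\ge\sigma(2-\sigma)\ge\frac32\sigma$. Thus $30\sigma\le|y-\hat y|^2\le26\sigma$. This forces $u=\hat u$, a contradiction.

Hence $\sigma>\frac12$, and (5.1) gives $\phi_j(y)\ge\Lambda_j$ for all $j\in J$. By Lemma 4.2, $y=(v,t)\in R$ and $t>\tau(|v|^2)$. Lowering $t$ to $\tau(|v|^2)$ keeps the point in $R$ and strictly increases every $\phi_j$, $j\in J$. Lemma 4.3 now gives $a\in U$. □

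**2. Two objectives.** The preceding constructions use many objectives. If $C$ is a full box, two already suffice for intractability.

**Theorem 5.2.** *For unconstrained quadratic instances with $m=2$ and $C=[-1,0]^n$, deciding converse duality for (UD) is coNP-hard.*

*Proof.* Deciding whether a nonempty subset of the entries of a nonzero vector $a\in\mathbb Z^n$ sums to zero is NP-complete, by reduction from SUBSET SUM [6]. Put $c=2|a|^2$, $B=cI-aa^T$, $\bar u=(c,\dots,c)^T$ and
$$f_i(x)=\tfrac{\gamma_i}2(x-\bar u)^TB^{-1}(x-\bar u),\qquad \gamma_1=1,\quad\gamma_2=4 .$$
The only weak minimum is $\bar u$, with value $0$. Writing $\omega=-z\in[0,1]^n$, a dual feasible point has $u=\bar u+B\omega/\gamma_\lambda$ and
$$V_1\le V_2=\Big(\frac2{\gamma_\lambda^2}-\frac1{\gamma_\lambda}\Big)\omega^TB\omega-\bar u^T\omega\ \le\ -c\sum_j\omega_j(1-\omega_j)-(a^T\omega)^2\ \le\ 0 .$$
The middle inequality is an equality for $\lambda=(1,0)$.

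If there is no zero-sum subset, every point with $\omega\ne0$ is dominated by one with $\omega=0$, and converse duality holds. Otherwise, the indicator vector of such a subset, with $\lambda=(1,0)$, maximizes $V_2$ and has $u\ne\bar u$. This is a spurious weak maximum. □

**3. Optimization over the efficient set.** This is a classical nonconvex problem; see [23]. Given strongly convex rational quadratics and rational levels, consider the question whether some Pareto minimum exceeds all the levels. The question is ∃ℝ-complete.

Membership holds because the Pareto minima are exactly the points $y(\lambda)$. For hardness take $r=0$, the groups $I_1$ and $J$, and the levels $-2$ on $I_1$ and $\Lambda_j$ on $J$. Lemmas 4.2 and 4.3 show that the answer is positive exactly when $U=\Delta$.

## 6. Conclusions

For quadratic instances with a variable number of objectives, recognizing a weak minimum of the primal is a linear program. The complexity of recognizing a weak maximum of the dual is now known for all four standard models.

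| | nonnegative weights | strictly positive weights |
|---|---|---|
| Wolfe | ∀ℝ-complete | polynomial |
| Mond–Weir | ∀ℝ-complete | ∀ℝ-complete |

With nonnegative weights, deciding whether all weak maxima of the dual solve the primal is ∀∃ℝ-complete, and those that do not can have the topology of any compact semialgebraic set.

These are worst-case results about exact decisions. They do not say that producing one weak maximum is hard, since a primal solution and its multipliers provide one. We have not determined the complexity of converse duality itself for the Mond–Weir dual with strictly positive weights. Among the four models, the plan of [19] to solve the dual and then recover the primal is valid for every quadratic instance, with a polynomial optimality test, only for the Wolfe dual with strictly positive weights, unless P = NP.
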